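# Completing the Square: A Short Proof of the Affine-Image SDP-CROWN Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound propagation verifier is sound only if each of its layerwise linear bounds is valid. Affine-image SDP-CROWN, the $\ell_2$ verifier of Chiu, Li, Zhang and Zhang, rests on one such bound, which holds on the intersection of a box, an ellipsoid, and the affine image of a second ellipsoid. Its existing proof lifts the problem to a semidefinite program, computes and restricts the dual, and eliminates the surplus multipliers. In this paper, we prove the bound directly, with the same offset and the full range of parameters. Apart from the chord bound for ReLU, the only tool is $2|st|\le ws^2+t^2/w$, applied once per neuron and once per pair of inputs. The $\ell_p$ extension and the original SDP-CROWN bound each follow in a few more lines.

## 1 Introduction

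Bound propagation (Zhang et al., 2018; Xu et al., 2021) certifies a neural network by replacing its activation layers, one at a time, with linear bounds. When the preactivations are confined to a box, these bounds are easy to check, since each neuron can be treated separately. Euclidean perturbations couple the neurons, and a bound that exploits this coupling needs a further argument.

SDP-CROWN (Chiu et al., 2025) supplied such a bound for Euclidean balls by means of semidefinite programming (SDP). Chiu et al. (2026) extended it to affine images of ellipsoids, and reported large gains in verified accuracy on networks trained without Lipschitz regularization. Their main theorem gives an explicit valid offset for every choice of slope.

However, the proof passes through many objects that are absent from the formula, including a lifted matrix, semidefinite blocks, their dual matrices, and several families of multipliers. A reader who wants to confirm that the verifier is sound must follow the introduction and removal of each one.

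This raises a natural question: *Can the affine-image bound be checked directly, in the variables in which it is stated?* We show that it can. The key is to put the term $\frac12\lambda_j(z_j-\hat z_j)^2$ next to each neuron. Each neuron is then handled by completing a square, and all the coupling is left in the sum of these terms, which contains no ReLU.

### 1.1 Contributions

We give a self-contained proof of Theorem 1 of Chiu et al. (2026) that uses no lifting, no dual program, and no eigenvalue theorem. It introduces no multiplier beyond those in the statement, and it covers the boundary case $\lambda_j=0$. Section 4 explains the idea and states the theorem. Appendix A contains the entire proof, and Appendix B treats the two related bounds.

### 1.2 Related work

SDP verification was developed by Raghunathan et al. (2018) and, through quadratic constraints, by Fazlyab et al. (2022). The only previous proof of the affine-image bound that we know is that of Chiu et al. (2026, Appendices A and C), which follows the SDP derivation of Chiu et al. (2025, Theorem 4.1). The closest precedent for our argument is the tightness analysis of Chiu et al. (2025, Section 5). For a ball centered at the origin, with no interval constraint, it obtains the coefficient $\min\{c_j-g_j,g_j,0\}$ by considering the sign of each coordinate. We use the same case split after absorbing the center and the interval into the slope.

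Our other ingredients are also standard. The chord bound is the upper edge of the triangle relaxation of Ehlers (2017). Dvijotham et al. (2018) use multipliers to reduce verification to scalar problems on the unrelaxed activation, and Zhang et al. (2018, Section 3.3) bound activations by quadratics.

Finally, our estimate of a quadratic form is the classical argument behind the weighted Schur test. It reflects the fact that scaled diagonally dominant forms are sums of squares of binomials (Boman et al., 2005). Araujo et al. (2023) use the same scaling to construct Lipschitz layers. Our contribution is to show that these elementary steps give exactly the affine-image offset.

### 1.3 Notations

The symbols $\mathbb R^n_+$ and $\mathbb R^n_{++}$ stand for the nonnegative and positive orthants. The map $\operatorname{ReLU}(t)=\max\{t,0\}$ acts on vectors entrywise. For $d\in\mathbb R^n_{++}$, let
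$$
\mathcal E_p(\hat x,d)=\{\hat x+\operatorname{diag}(d)u : \|u\|_p\le1\}.
$$
We read $t^2/0$ as $0$ if $t=0$ and as $+\infty$ otherwise. This agrees with Chiu et al. (2026), where a quotient $t^2/w$ arises as $\inf\{\mu\ge0:\mu w\ge t^2\}$.

## 2 Background

### 2.1 The affine-image domain

Consider a layer $z=Wx+b$ with $W\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Fix a center $\hat x\in\mathbb R^n$, semiaxes $d_x\in\mathbb R^n_{++}$ and $d_z\in\mathbb R^m_{++}$, and a box $[\underline z,\overline z]\subset\mathbb R^m$. Write $\hat z=W\hat x+b$, $D_x=\operatorname{diag}(d_x)$ and $D_z=\operatorname{diag}(d_z)$. The preactivations are enclosed in
$$
\mathcal Z_p=[\underline z,\overline z]\cap\mathcal E_2(\hat z,d_z)\cap\{Wx+b : x\in\mathcal E_p(\hat x,d_x)\}.
$$
Given a specification $c$ and a slope $g$, the verifier needs an offset $h$ such that $g^Tz+h\le c^T\operatorname{ReLU}(z)$ on $\mathcal Z_p$. It then continues at the preceding layer with the specification $W^Tg$.

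### 2.2 Two scalar inequalities

The first is the chord bound
$$
\operatorname{ReLU}(z_j)\le\overline p_jz_j+\overline q_j\qquad\text{for }z_j\in[\underline z_j,\overline z_j],\tag{1}
$$
where
$$
(\overline p_j,\overline q_j)=
\begin{cases}
(1,0)&\text{if }\underline z_j\ge0,\\
(0,0)&\text{if }\overline z_j\le0,\\
\left(\dfrac{\overline z_j}{\overline z_j-\underline z_j},\ \dfrac{-\overline z_j\underline z_j}{\overline z_j-\underline z_j}\right)&\text{otherwise.}
\end{cases}
$$
It holds because ReLU is convex and agrees with the line at both endpoints. If $\underline z_j=\overline z_j=0$, either of the first two choices may be used.

The second is
$$
2|st|\le ws^2+\frac{t^2}{w}\qquad\text{for }s,t\in\mathbb R,\ w\ge0.\tag{2}
$$
For $w>0$, the two sides differ by $(w|s|-|t|)^2/w$. For $w=0$, either both sides vanish or the right side is $+\infty$.

## 3 Detours in existing proofs

The existing proofs spend most of their length on two tasks.

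**Lifting and dualizing.** Chiu et al. (2026) introduce variables standing for $|z_j|$, $|z_j|^2$ and $xx^T$, constrained by one semidefinite block of order $n+1$ and $m$ blocks of order two. They form the Lagrangian, simplify the large dual block by a variational identity, and simplify the small blocks by a determinant test. Even for a ball, the proof of Chiu et al. (2025) uses a lifting, a chordal decomposition, and a conic dual.

**Restricting and eliminating.** The affine-image dual still contains a dense semidefinite constraint, which is enforced by appeal to the scaled Gershgorin criterion. It also contains three vectors of multipliers that do not occur in the theorem. These are removed by a change of variables and further optimization.

The lifting is needed to make the verification problem convex. Checking one inequality at one point does not require a convex problem, so we can keep the actual values of $|z_j|$ and $x$. The constraints that tie the lifted variables to these values then disappear, together with their multipliers.

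## 4 This work: a direct proof by completing the square

For weights $\lambda\in\mathbb R^m_+$, define
$$
Q(z)=\sum_{j=1}^m\lambda_j(z_j-\hat z_j)^2.
$$
We bound $c^T\operatorname{ReLU}(z)-g^Tz+\frac12Q(z)$ from below, and $Q(z)$ from above.

The lower bound separates over the neurons and uses only the box. After a multiple of (1) is taken into account, the $j$-th term is a constant, plus $\frac12\lambda_jz_j^2$, plus a function that is linear on each side of the origin. Let $\phi_j$ be the minimum of zero and the two outward slopes of that function. The function is at least $\phi_j|z_j|$, so (2) applies. This accounts for the three-way minimum in the theorem.

The upper bound uses only the two ellipsoids. Since $Q$ is a quadratic form in the input perturbation, applying (2) to its cross terms leaves a weighted sum of squares. The weights are at most the scaled Gershgorin quantities
$$
\gamma_i(M,l)=\max\Big\{0,\ M_{ii}+\sum_{k\ne i}\frac{l_k}{l_i}|M_{ik}|\Big\},\qquad i=1,\dots,n,\tag{3}
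$$
for the symmetric matrix $M$ defined below. Together, the two bounds give the theorem.

**Theorem 1** (Chiu et al., 2026). *In the setting of Section 2, let $c,g\in\mathbb R^m$, $\lambda,\tau\in\mathbb R^m_+$, $l\in\mathbb R^n_{++}$ and $\eta\ge0$. Define*
$$
M=D_xW^T\big[\operatorname{diag}(\lambda)-\eta D_z^{-2}\big]WD_x,
$$
$$
\phi_j=\min\big\{c_j-g_j-\tau_j(\overline p_j-1)-\lambda_j\hat z_j,\ \ g_j+\tau_j\overline p_j+\lambda_j\hat z_j,\ \ 0\big\},
$$
$$
h=-\tau^T\overline q-\frac12\bigg[\eta+\|\gamma(M,l)\|_\infty+\sum_{j=1}^m\Big(\frac{\phi_j^2}{\lambda_j}-\lambda_j\hat z_j^2\Big)\bigg].
$$
*Then every $z\in\mathcal Z_2$ satisfies $g^Tz+h\le c^T\operatorname{ReLU}(z)$.*

## Appendix A: Proof of Theorem 1

Fix $z\in\mathcal Z_2$.

### A.1 The bound for one neuron

Fix $j$, and drop this subscript throughout the subsection. Put $a=g+\tau\overline p+\lambda\hat z$, so that $\phi=\min\{c+\tau-a,\ a,\ 0\}$. Then
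$$
\begin{aligned}
c\operatorname{ReLU}(z)-gz
&\ge(c+\tau)\operatorname{ReLU}(z)-az+\lambda\hat zz-\tau\overline q\\
&\ge\phi|z|+\lambda\hat zz-\tau\overline q\\
&\ge-\frac{\phi^2}{2\lambda}-\frac\lambda2z^2+\lambda\hat zz-\tau\overline q\\
&=-\tau\overline q-\frac12\Big(\frac{\phi^2}{\lambda}-\lambda\hat z^2\Big)-\frac\lambda2(z-\hat z)^2.
\end{aligned}\tag{4}
$$
The first line adds $\tau(\operatorname{ReLU}(z)-\overline pz-\overline q)$, which is nonpositive by (1). The second holds because $(c+\tau)\operatorname{ReLU}(z)-az$ equals $(c+\tau-a)|z|$ for $z\ge0$ and $a|z|$ for $z\le0$. The third is (2) with $(s,t,w)=(z,\phi,\lambda)$.

### A.2 Proof of Theorem 1

Summing (4) over $j$ gives
$$
c^T\operatorname{ReLU}(z)-g^Tz\ge-\tau^T\overline q-\frac12\bigg[Q(z)+\sum_{j=1}^m\Big(\frac{\phi_j^2}{\lambda_j}-\lambda_j\hat z_j^2\Big)\bigg].\tag{5}
$$
It remains to show that $Q(z)\le\eta+\|\gamma(M,l)\|_\infty$. Write $z-\hat z=WD_xu$ with $\|u\|_2\le1$. By the definition of $M$, and because $z\in\mathcal E_2(\hat z,d_z)$,
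$$
Q(z)=\eta\|D_z^{-1}(z-\hat z)\|_2^2+u^TMu\le\eta+u^TMu.\tag{6}
$$
Since $M$ is symmetric, (2) with $(s,t,w)=(u_i,u_k,l_k/l_i)$ gives
$$
u^TMu\le\sum_iM_{ii}u_i^2+\sum_{i<k}|M_{ik}|\Big(\frac{l_k}{l_i}u_i^2+\frac{l_i}{l_k}u_k^2\Big)\le\sum_i\gamma_i(M,l)\,u_i^2,\tag{7}
$$
where the last step collects the coefficient of $u_i^2$ and compares it with (3). The final sum is at most $\|\gamma(M,l)\|_\infty$, because $\|u\|_2\le1$. $\qquad\blacksquare$

## Appendix B: Extensions of the proof

The condition $\|u\|_2\le1$ was used only in the last sentence of Appendix A. Changing that sentence gives the $\ell_p$ bound.

**Corollary 1** (Chiu et al., 2026, Corollary 1). *Let $1\le p\le\infty$, $r=\max\{1,p/2\}$ and $1/r+1/q=1$. Theorem 1 holds on $\mathcal Z_p$ with $\|\gamma(M,l)\|_q$ in place of $\|\gamma(M,l)\|_\infty$.*

*Proof.* Inequalities (5)–(7) are unchanged, and now $\|u\|_p\le1$. Since $2r\ge p$, we have $\|u\|_{2r}\le1$. Hölder's inequality gives
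$$
\sum_i\gamma_i(M,l)\,u_i^2\le\|\gamma(M,l)\|_q\,\|u\|_{2r}^2\le\|\gamma(M,l)\|_q.\qquad\blacksquare
$$

The original SDP-CROWN bound needs only (5).

**Corollary 2** (Chiu et al., 2025, Theorem 4.1). *Let $c,g,\hat z\in\mathbb R^m$ and $\rho,\lambda_0\ge0$, and put $\phi_j=\min\{c_j-g_j-\lambda_0\hat z_j,\ g_j+\lambda_0\hat z_j,\ 0\}$. If $\|z-\hat z\|_2\le\rho$, then*
$$
c^T\operatorname{ReLU}(z)\ge g^Tz-\frac12\Big[\lambda_0\big(\rho^2-\|\hat z\|_2^2\big)+\frac{\|\phi\|_2^2}{\lambda_0}\Big].
$$

*Proof.* For $\tau=0$, the first line of (4) is an equality, so (5) holds for every $z\in\mathbb R^m$. Take $\lambda_j=\lambda_0$ for all $j$, and use $Q(z)\le\lambda_0\rho^2$. $\qquad\blacksquare$

## Appendix C: Limitations

The bounds proved here are those of Chiu et al. (2025, 2026), so the certificates and running time of the verifier are unchanged. Our argument establishes their validity. The original derivations also relate them to particular SDP relaxations, which remains useful when comparing them with other SDP verifiers.
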